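# Resource pooling in asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the physical time needed to train a model with $n$ clients of unequal speeds and at most $C$ concurrent tasks. Standard unbiased methods keep the weight of every client at $1/n$, so slow clients set the pace. Local losses, however, are often linearly dependent, as under label skew, and many weightings then represent the same objective.

We assume an $L$-smooth non-convex global objective with initial gap $\Delta$, gradient noise of variance $\sigma^2$, and a growth condition on the local gradients with a large enough constant. Service times are deterministic or exponential, with known means. We prove that, as $\epsilon\to0$, the optimal dimension-free time to reach a squared gradient norm $\epsilon$ is of order $L\Delta\sigma^2R_\star/\epsilon^2$. Here $R_\star$ is the value of an explicit convex program determined by the speeds, the concurrency and the linear relations. The lower bound holds for every set of relations, even when the server knows it. The upper bound is attained by a single algorithm that knows none of them, and learning them costs only an additive term of lower order.

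## 1 Introduction

In federated learning (FL), a central server (CS) trains a model on data that stay with the clients (McMahan et al., 2017). Clients compute at different speeds. Asynchronous methods avoid waiting for the slowest one, but they must then prevent fast clients from imposing their own data. `AsyncSGD` (Koloskova et al., 2022) does so by sending each task to a uniformly random client, where it may have to queue.

Leconte et al. (2024) modelled these queues as a closed Jackson network and made the routing a design variable. Their `Generalized AsyncSGD` selects client $i$ with probability $p_i$ and multiplies its gradient by $1/(np_i)$. Behind their work lies a basic question: given the speeds and the concurrency, how should the work be divided, and how fast can training be? Routing alone has a limited reach. The factor $1/(np_i)$ keeps the total weight of each client at $1/n$, so a slow client that is seldom sampled injects a large variance.

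These weights are often not the only unbiased ones. In the CIFAR-10 experiment of Leconte et al., each of one hundred clients holds seven of ten classes. At the population level, their losses are combinations of ten class losses. In queuing terms, the clients are servers with overlapping skills, and one expects their capacities to pool (Harrison and López, 1999).

The difficulty is that the CS does not know the skills and sees only noisy gradients. A relation that held at all past iterates may fail at the next one, and checking it requires the slow clients.

**Contributions.** The following results hold in the model of Section 2, under the assumptions of Section 3.

- We determine the leading term of the optimal training time, up to a numerical factor, for all linear relations among the losses, all speeds and all concurrency levels (Corollary 2 and Theorem 3). We do not assume that the fast clients can replace the slow ones. The constant $R_\star$ measures how far they can.
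- We introduce `Pooled SGD`, which attains this time without knowing the relations. Its bound is non-asymptotic and has no logarithmic factor in the leading term. If the losses span a space of dimension $r$, it uses $\tilde O(r)$ full-participation audits to learn the weights (Theorem 1).
- We show that this additive cost cannot be removed. On some instances, order $r/\log r$ answers from a redundant slow client are necessary (Theorem 4).
- We give a routing that minimizes the variance per unit of time in the closed Jackson network, up to a factor $4$. When speeds are matched with data at random, we show that the time per step is that of identical clients, after slowing down a number of clients set by a coherence parameter (Section 4).

**Related works.** Alahyane et al. (2025, 2026) compute the delays of `Generalized AsyncSGD` in closed form, correct its step-size condition, and optimize its bound in physical time. They keep the weights $1/n$.

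For deterministic service times and full concurrency, Tyurin and Richtárik (2023) found the optimal time in two extreme cases. For identical losses, `Rennala SGD` is optimal and depends on a harmonic mean of the service times. For arbitrary losses, `Malenia SGD` is optimal and depends on their arithmetic mean and their maximum. `Rescaled ASGD` (Mahran et al., 2026) matches the leading term of the latter.

Tyurin (2026) asks which assumptions close the gap between the two cases. He shows that first- and second-order similarity do not. His positive result concerns convex losses with identical sets of minimizers and a local Polyak–Łojasiewicz condition. Linear dependence gives a different answer, which requires neither convexity nor common minimizers.

Replacing some clients by others is not a new idea. Gradient coding (Tandon et al., 2017) creates known linear relations by replicating data. `FedPALS` (Listo Zec et al., 2024) uses known label histograms to choose unbiased weights of small variance. Tupitsa et al. (2024) learn weights from validation data of a target client, consulted at every step. With known relations, minimizing the variance is the $c$-optimal design problem of Elfving (1952). To our knowledge, these works do not determine the optimal training time.

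Our audit rule builds on selective sampling (Cesa-Bianchi et al., 2009) and online leverage sampling (Cohen et al., 2016). The weight update and the log-determinant argument come from online regression (Hazan et al., 2007). The new obstacle is that the features are themselves noisy and costly to measure. Theorem 3 uses the hard function of Carmon et al. (2020) and the Bernoulli oracle of Arjevani et al. (2023). It distributes this function over the clients with unequal scales, as Tyurin and Richtárik (2023) do.

## 2 Problem statement

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, starting from $w_0$. A *task* is the computation by one client $i$ of a stochastic gradient $\tilde g_i(w)$, at a point $w$ fixed at dispatch.

Each client serves its tasks one at a time, in order of arrival, and tasks are never cancelled. At most $C\le n$ tasks are outstanding. The mean service times $\tau_1\le\dots\le\tau_n$ are known, and $\mu_i=1/\tau_i$. Service times are either all deterministic or independent exponential variables, and they are independent of the gradients. We set $\chi=1$ in the first case and $\chi=1+\log n$ in the second.

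An algorithm *solves an instance within time $T$* if, with probability at least $3/4$, it stops by time $T$ and returns $\hat w$ with $\|\nabla f(\hat w)\|^2\le\epsilon$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide numerical constants only.

**Linear structure.** The clients *have structure* $\mathcal V$, a subspace of $\mathbb R^n$ of dimension $r$, if
$$\big(\langle\nabla f_i(w),u\rangle\big)_{i\le n}\in\mathcal V\qquad\text{for all }w,u\in\mathbb R^d .$$
Every instance has structure $\mathbb R^n$. Identical clients have structure $\mathbb R\mathbf 1$. If $f_i=\sum_ca_{ic}F_c$, as for mixtures, clusters or label skew, one can take the column space of $(a_{ic})$. We exclude the trivial case $\mathcal V\perp\mathbf 1$, in which $f$ is constant.

A vector $\alpha\in\mathbf 1/n+\mathcal V^\perp$ is called *valid*. It satisfies $\sum_i\alpha_i\nabla f_i=\nabla f$, and its entries may be negative. Define
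$$R(\alpha)=\sum_i\alpha_i^2\tau_i+\frac1C\Big(\sum_i|\alpha_i|\sqrt{\tau_i}\Big)^2,\qquad \ell_m=\chi\tau_m+\frac1C\sum_{i\le m}\tau_i .$$
Let $R_m$ be the minimum of $R$ over valid vectors supported on $[m]=\{1,\dots,m\}$, with $R_m=\infty$ if there is none. We set
$$R_\star=R_n,\qquad t_\star=\min_{m\in[n]}\Big\{\ell_m+\frac{\sigma^2R_m}{\epsilon}\Big\},\qquad t_0=\ell_n+\frac{\sigma^2R(\mathbf 1/n)}{\epsilon}. \tag{1}$$
The nominal weights estimate $\nabla f$ with mean squared error $\epsilon$ in time of order $t_0$. The best valid weights do so in time of order $t_\star\le t_0$.

**Rounds.** A *round* at $w$ with budgets $\beta_i\ge0$ asks client $i$ for $\lceil\beta_i/\tau_i\rceil$ gradients at $w$, and averages them into $\hat g_i$. Each of the $C$ task slots stays with one client until its batch is complete, then moves to a client that has not started. For $\alpha\neq0$, define the utilizations
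$$\gamma_i(\alpha)=\min\Big\{1,\frac{C|\alpha_i|\sqrt{\tau_i}}{\sum_j|\alpha_j|\sqrt{\tau_j}}\Big\}. \tag{2}$$

The algorithm has two parameters: a time per step $t\ge\ell_1$ and an integer $\lambda\ge1$. Let $m$ be the largest index with $\ell_m\le t$, and let
$$\mathcal A=\{\alpha\in\mathbb R^m:\sigma^2R(\alpha)\le\epsilon t\}.$$
This set is convex and compact. We use two kinds of rounds, always with fresh samples.

- $\mathsf{Est}(w,\alpha)$ uses $\beta_i=\gamma_i(\alpha)\sigma^2R(\alpha)/\epsilon$ and returns $\sum_i\alpha_i\hat g_i$. It returns $0$ if $\alpha=0$.
- $\mathsf{Probe}(w,\nu)$ uses $\beta_i=64t(1+n/\lambda)/\nu$ for $i\le m$ and returns the $d\times m$ matrix $[\hat g_1,\dots,\hat g_m]$.

Write $K=L\Delta/\epsilon$, and assume $K\ge2$. Let $h\ge1$ be the smallest integer with $\lambda2^h\ge K$. Set $M=2^h$ and $N=\lambda M$.

> **Algorithm 1: `Pooled SGD`$(t,\lambda)$**
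>
> Initialize $\alpha=0$ and $Q=Q_0:=(\lambda\sigma^2/t)\operatorname{diag}(\tau_1,\dots,\tau_m)$.
>
> For $k=0,\dots,N-1$:
> 1. Draw $Z$ uniformly in $[0,M]$.
> 2. For $j=h-1,\dots,0$, compute $\hat\Phi=\mathsf{Probe}(w_k,2^j)$ and test whether $\operatorname{tr}(\hat\Phi Q^{-1}\hat\Phi^\top)+2^j\ge Z$. Stop at the first failed test.
> 3. If a test failed, set $g_k=\mathsf{Est}(w_k,\alpha)$.
> 4. Otherwise *audit*. Compute $g_k=\mathsf{Est}(w_k,\mathbf 1/n)$ and a new $\hat\Phi=\mathsf{Probe}(w_k,1)$. Set $\alpha\leftarrow\arg\min_{a\in\mathcal A}\{\|a-\alpha\|_Q^2+\|\hat\Phi a-g_k\|^2\}$, then $Q\leftarrow Q+\hat\Phi^\top\hat\Phi$.
> 5. Set $w_{k+1}=w_k-g_k/L$.
>
> Return $\hat w$ drawn uniformly from $w_0,\dots,w_{N-1}$.

The trace in step 2 measures how unfamiliar the current gradients of the first $m$ clients are, compared with those seen in past audits. Measuring it accurately at every step would be too slow. The algorithm therefore refines its measurement only while an audit remains plausible.

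## 3 Non-convex bounds

Proofs are given in Appendix B. We make the following assumptions.

**A1.** Initial gap: $f(w_0)-\inf f\le\Delta$.

**A2.** Smoothness: each $f_i$ is differentiable, and $\nabla f$ is $L$-Lipschitz.

**A3.** Noise: given its query point, each task returns an independent sample with $\mathbb E\,\tilde g_i(w)=\nabla f_i(w)$ and $\mathbb E\|\tilde g_i(w)-\nabla f_i(w)\|^2\le\sigma^2$, where $\sigma>0$.

**A4.** Growth: $\|\nabla f_i(w)\|^2\le G^2+\rho^2\|\nabla f(w)\|^2$ for all $i$ and $w$.

The smoothness and dissimilarity assumptions of Leconte et al. (2024) imply A2 and A4. The constants of A4 enter our bounds only through
$$\mathcal L(t)=\log\Big(e+\frac{4Knt\,(G^2+\rho^2\epsilon)}{\sigma^2\tau_1}\Big).$$

**Theorem 1.** *Assume A1–A4, and let the clients have a structure of dimension $r$. If $t\ge t_\star$ and $\lambda\ge r\mathcal L(t)$, then `Pooled SGD` satisfies $\mathbb E\|\nabla f(\hat w)\|^2\le3000\,\epsilon$. It performs at most $80\lambda$ audits in expectation, and its running time $\mathsf T$ satisfies*
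$$\mathbb E\,\mathsf T\lesssim Kt+\lambda t_0+\frac{n(n+\lambda)}{C}\,t\log K. \tag{3}$$

A doubling scheme removes both parameters.

**Corollary 2.** *Assume A1–A4 and let $\mathcal L=\mathcal L(t_0)$. There is an algorithm that knows the speeds, $C$, $\epsilon$ and the constants of A1–A4, but not $\mathcal V$, $r$ or $t_\star$, with the following guarantee. It returns $\hat w$ with $\|\nabla f(\hat w)\|^2\le\epsilon$ with probability at least $0.9$, and for every structure of the clients,*
$$\mathbb E\,\mathsf T\lesssim K\,t_\star+r\mathcal L\,t_0+\frac{n^2}{C}\,t_\star\,\mathcal L\log K. \tag{4}$$

The first term of (4) is the time of SGD with the best valid weights, had they been known. The second is the cost of the audits. The third is the cost of the probes. With the nominal weights, SGD takes time of order $Kt_0$. In (4), $t_0$ is multiplied by the rank, up to a logarithm, instead of the number of iterations.

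The first term cannot be improved in the following sense.

**Theorem 3.** *Fix $\mathcal V$, the speeds and $C$. There is $\rho_0$, depending only on these, with the following property. Let $\rho\ge\rho_0$ and $G\ge0$, let $K$ exceed a numerical constant, and let $d$ be large enough. Suppose that a randomized algorithm, which may know $\mathcal V$, solves within time $T$ every instance with structure $\mathcal V$ that satisfies A1–A4. Then*
$$T\gtrsim\frac{L\Delta\sigma^2}{\epsilon^2}R_\star .$$
*If service times are deterministic, then also $T\gtrsim K\min_{m\in[n]}\{\tau_m+\sigma^2R_m/\epsilon\}$.*

As $\epsilon\to0$ with the other parameters fixed, the last two terms of (4) are $O(\epsilon^{-1}\log^2(1/\epsilon))$. By Markov's inequality, Corollary 2 and Theorem 3 then give the optimal dimension-free time for every $\mathcal V$, all speeds, every $C$ and every $\rho\ge\rho_0$:
$$T_{\rm opt}\asymp\frac{L\Delta\sigma^2}{\epsilon^2}\,R_\star\qquad\text{for all small enough }\epsilon. \tag{5}$$
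For deterministic service times and $C=n$, we have $\ell_m\le2\tau_m$. The optimal time is then of order $Kt_\star$, latency included, whenever the first term of (4) dominates.

The second term of (4) is the price of not knowing the relations.

**Theorem 4.** *For every $r\ge2$, there is a family of instances with $n=2r-1$ clients and exact gradients, and an accuracy $\epsilon$, such that:*

- *each instance has a structure of dimension at most $r$, with valid weights in $[-1,1]$ that do not use client $n$;*
- *A1 holds, each $f_i$ is $L$-smooth and $\|\nabla f_i-\nabla f\|\le G$, with $K$ and $G^2/\epsilon$ at most polynomial in $r$.*

*Any randomized algorithm that solves all these instances within time $T$ has $T\gtrsim\tau_n\,r/\log r$, however fast the other clients are.*

On this family, take $\sigma^2=\epsilon$, $C=n$ and deterministic times with $\tau_1=\dots=\tau_{n-1}\to0$. Theorem 1 then gives time $O(\tau_n\,r\log r)$. The audit term is thus sharp there up to a factor $\log^2r$.

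**Remark 5.** Exact relations are not needed in Theorem 1. Its conclusion holds if the following three conditions are met:

1. Some $\alpha\in\mathcal A$ satisfies $\sup_w\|\sum_i\alpha_i\nabla f_i(w)-\nabla f(w)\|^2\le\epsilon$.
2. The gradients $\nabla f_i$ are uniformly within $\zeta$ of those of a family with a structure of dimension $r$.
3. $\lambda\ge\max\{r\mathcal L(t),\,64\zeta^2t\sum_{i\le m}\mu_i/\sigma^2\}$.

**A worked-out example.** We idealize the experiment of Leconte et al. (2024). Each $f_i$ is the average of seven out of ten class losses, with proportions $a_i\in\mathbb R^{10}$. Half of the clients are fast, with mean service time $\tau_f$, and they carry each set of seven classes equally often. The others have mean service time $\tau_s$ and arbitrary sets of classes. They may all lack the same three classes, so simply dropping them biases the objective.

The matrix $\Sigma=\frac2n\sum_{i\le n/2}a_ia_i^\top$ has eigenvalue $1/10$ along $\mathbf 1$ and $1/210$ on its orthogonal complement. The population mean $\bar a$ satisfies $\|\bar a-\mathbf 1/10\|^2\le3/280$. Hence the valid weights $\alpha_i=\frac2na_i^\top\Sigma^{-1}\bar a$, $i\le n/2$, have $\|\alpha\|^2\le6.5/n$. It follows that
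$$R_\star\le\frac{10\,\tau_f}{C},\qquad\text{whereas}\qquad R(\mathbf 1/n)\ge\frac{\tau_s}{4C}.$$
The leading term no longer depends on $\tau_s$, and the CS needs no label information.

**Comparison with earlier bounds.** The table gives the leading term in physical time, divided by $L\Delta/\epsilon^2$. The first line applies Proposition 6 below to the bound of Leconte et al. (2024).

| Method | Losses | Concurrency | Leading coefficient |
|---|---|---|---|
| `Generalized AsyncSGD`, best routing | dissimilarity at most $G$ | any | $(\sigma^2+G^2)\,R(\mathbf 1/n)$ |
| `Malenia SGD` | arbitrary | $n$ | $\sigma^2n^{-2}\sum_i\tau_i$ |
| `Rennala SGD` | identical | $n$ | $\sigma^2/\sum_i\mu_i$ |
| `Pooled SGD` | A4, unknown $\mathcal V$ | any | $\sigma^2R_\star$ |

We always have $R_\star\le R(\mathbf 1/n)$. For $C=n$, the choices $\mathcal V=\mathbb R^n$ and $\mathcal V=\mathbb R\mathbf 1$ recover the second and third lines.

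## 4 Closed network

This section interprets $R$ in the network of Leconte et al. (2024), and evaluates $t_\star$ when hardware and data are unrelated. Proofs are given in Appendix C.

**Optimal routing.** Consider the closed Jackson network with $C$ tasks, exponential service times and routing probabilities $\mathbf p$. Let $\Theta(\mathbf p)$ be its stationary throughput. To realize weights $\alpha$, the gradient of client $i$ is multiplied by $\alpha_i/p_i$. The variance of the gradient averaged over one unit of time is then governed by
$$v(\alpha,\mathbf p)=\frac1{\Theta(\mathbf p)}\sum_{i:\alpha_i\ne0}\frac{\alpha_i^2}{p_i}.$$
For $\alpha=\mathbf 1/n$, this is the factor through which routing enters the leading term of their bound in physical time.

**Proposition 6.** *For every $\alpha\ne0$ and every $\mathbf p$, we have $v(\alpha,\mathbf p)\ge R(\alpha)/2$. The routing $p_i\propto\mu_i\gamma_i(\alpha)$ gives $v(\alpha,\mathbf p)\le2R(\alpha)$.*

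Thus $p_i$ should be proportional to $|\alpha_i|\sqrt{\mu_i}$ until client $i$ saturates. Minimizing $v$ jointly over routings and valid weights gives $R_\star$ up to a factor $2$. By (5), this quantity governs the best of all algorithms in our model.

**Complete pooling.** Let $\Pi$ be the orthogonal projector onto $\mathcal V$, and define the coherence $\kappa=n\max_i\Pi_{ii}\in[r,n]$.

**Proposition 7.** *Match the losses with the speeds by a uniformly random permutation. Let $\delta\in(0,1)$, suppose that $m_0:=\lceil8\kappa\log(9r\kappa/\delta)\rceil\le C$, and set $\tilde\mu_i=\min(\mu_i,\mu_{m_0})$. With probability at least $1-\delta$,*
$$t_\star\le\min_{m_0\le m\le C}\Big\{(\chi+1)\tau_m+\frac{4\sigma^2}{\epsilon\sum_{i\le m}\tilde\mu_i}\Big\}.$$

For deterministic times and $C=n$, the right-hand side is, up to a constant, the optimal time per step for *identical* clients with speeds $\tilde\mu_i$ (Tyurin and Richtárik, 2023). In the leading term, heterogeneity then costs no more than slowing the $m_0$ fastest clients to the speed of the $m_0$-th.

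## 5 Conclusion

Under A1–A4, the leading term of the optimal training time is set by the cheapest unbiased weighting of the clients, and this weighting can be learned at an additive cost.

Several points remain open. We do not know whether the third term of (4) is necessary. We match the latency part of $t_\star$ only for deterministic times and $C=n$. The local losses in Theorem 3 are $\rho_0L$-smooth, so requiring each to be $L$-smooth may permit further gains. Finally, `Pooled SGD` works in rounds, its constants are not optimized, and we have not tested it experimentally.

## A Notations and definitions

Let $\mathcal F_k$ contain everything observed before step $k$ of Algorithm 1, and let $\alpha_k,Q_k$ be the values of $\alpha,Q$ at that time. Let $\Phi_k$ be the $d\times m$ matrix with columns $\nabla f_i(w_k)$. For a $d\times m$ matrix $A$, put
$$|A|_k^2=\operatorname{tr}(AQ_k^{-1}A^\top).$$
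This defines a Euclidean norm, and $|A|_k\le|A|_0$. We write
$$\Lambda_k=|\Phi_k|_k^2,\qquad e_k=\Phi_k\alpha_k-\nabla f(w_k),\qquad \pi_k=\mathbb P(\text{audit at step }k\mid\mathcal F_k),\qquad J=\mathbb E\sum_{k<N}\pi_k .$$

We prove Theorem 1 from two hypotheses, which hold both under its assumptions and under those of Remark 5.

**(H1)** Some fixed $\alpha_\star\in\mathcal A$ satisfies $\|\Phi_k\alpha_\star-\nabla f(w_k)\|^2\le\epsilon$ for all $k$.

**(H2)** There is a fixed subspace $\mathcal U\subset\mathbb R^m$ of dimension at most $r$ such that, for all $k$, the squared distances from the rows of $\Phi_kQ_0^{-1/2}$ to $\mathcal U$ sum to at most $1/64$.

The set $\mathcal A$ is bounded and the gradients grow at most linearly. All iterates and probes therefore have finite second moments, and all expectations below are finite.

## B Proofs of Section 3

We first control a single round. We then study the audit rule, the error of the weights, and the number of audits.

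**Lemma 8.** *A round that involves only clients in $[m]$ has expected duration at most its nominal cost, defined as*
$$2\ell_m+2\max_i\beta_i+\frac1C\sum_i\beta_i .$$
*Moreover:*

*(a) $\mathsf{Est}(w,\alpha)$ has mean $\sum_i\alpha_i\nabla f_i(w)$ and variance at most $\epsilon$. Its nominal cost is at most $5t$ if $\alpha\in\mathcal A$, and at most $3t_0$ if $\alpha=\mathbf 1/n$.*

*(b) $\mathsf{Probe}(w_k,\nu)=\Phi_k+\Xi$, where $\Xi$ is centred, $\mathbb E|\Xi|_0^2\le\nu/64$, and $\mathbb E\|\Xi\alpha\|^2\le\nu\epsilon/64$ for each fixed $\alpha\in\mathcal A$. Its nominal cost is $\lesssim t+P/\nu$, where $P=t(1+n/\lambda)n/C$.*

*Proof.* Let $Y_i$ be the total service time of the batch of client $i$, so that $\mathbb EY_i\le\beta_i+\tau_i$. No slot is idle before the last batch starts. The duration is therefore at most $\max_iY_i+C^{-1}\sum_iY_i$. This settles the deterministic case.

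In the exponential case, take $s=1/(2\tau_m)$. Since $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$, we have $\mathbb Ee^{sY_i}\le e^{2s\mathbb EY_i}$. Hence
$$\mathbb E\max_iY_i\le s^{-1}\log\sum_i\mathbb Ee^{sY_i}\le2\chi\tau_m+2\max_i\beta_i .$$

The averages $\hat g_i$ are independent, with variances at most $\sigma^2\tau_i/\beta_i$. Definition (2) gives
$$\gamma_i\le1,\qquad\sum_i\gamma_i\le C,\qquad\sum_{i:\alpha_i\ne0}\frac{\alpha_i^2\tau_i}{\gamma_i}\le R(\alpha), \tag{6}$$
and (a) follows. For (b), let $\beta$ be the common budget. Then $\mathbb E|\Xi|_0^2\le nt/(\lambda\beta)$ and $\mathbb E\|\Xi\alpha\|^2\le\sigma^2R(\alpha)/\beta\le\epsilon t/\beta$. ∎

**Lemma 9.** *At every step,*
$$\frac16\min\Big\{1,\frac{1+\Lambda_k}{M}\Big\}\le\pi_k\le\frac{2+\Lambda_k}{M},\qquad(1-\pi_k)(1+\Lambda_k)\le6M\pi_k .$$
*Given $\mathcal F_k$, the expected nominal cost of step 2 of Algorithm 1 is $\lesssim t+hP/M+\pi_k(ht+P)$.*

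*Proof.* Condition on $\mathcal F_k$ and drop the index $k$. We may draw all the probes $\Phi+\Xi_j$ in advance, independently of $Z$. Let $S_j=|\Phi+\Xi_j|^2+2^j$. Test $j$ succeeds with probability at most
$$\mathbb ES_j/M\le(\Lambda+2^{j+1})/M. \tag{7}$$
Taking $j=0$ gives the upper bound on $\pi$.

Let $\mathcal E$ be the event that $S_j\ge\Lambda/4$ for all $j$. We have $\Lambda\le2|\Phi+\Xi_j|^2+2|\Xi_j|^2$. So if $\mathcal E$ fails, some $j<h$ satisfies both $2^j<\Lambda/4$ and $|\Xi_j|^2>\Lambda/4$. By Markov's inequality,
$$\mathbb P(\mathcal E^c)\le\sum_{j<h:\,2^j<\Lambda/4}\frac{2^j}{16\Lambda}\le\min\Big\{\frac1{32},\frac{M}{16\Lambda}\Big\}.$$
On $\mathcal E$, every $S_j$ is at least $\max(1,\Lambda/4)\ge(1+\Lambda)/5$. Thus
$$\pi\ge\frac{31}{32}\min\Big\{1,\frac{1+\Lambda}{5M}\Big\}.$$
This gives the lower bound on $\pi$, and also the second inequality when $1+\Lambda\le5M$. If $1+\Lambda>5M$, an audit takes place whenever $\mathcal E$ holds. Then $(1-\pi)(1+\Lambda)\le M/8\le6M\pi$.

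For $j<h-1$, probe $j$ is run only if test $j+1$ succeeds. By (7) and the lower bound on $\pi$, it is run with probability at most $6\pi+2^{j+2}/M$. This bound is trivial for $j=h-1$. Multiplying it by $t+2^{-j}P$ and summing over $j$ gives the cost. ∎

**Lemma 10.** *Under (H1), $\mathbb E\sum_{k<N}(1-\pi_k)\|e_k\|^2\le12M(\lambda+3J)\epsilon$.*

*Proof.* Let $D_k=\|\alpha_k-\alpha_\star\|_{Q_k}^2$. Then $D_0\le\lambda\epsilon$, and $D_k$ changes only at audits. At an audit, set
$$\phi(a)=\|a-\alpha_k\|_{Q_k}^2+\|\hat\Phi a-g_k\|^2,\qquad\hat e=\hat\Phi\alpha_k-g_k,\qquad\hat\Lambda=|\hat\Phi|_k^2 .$$
The quadratic $\phi$ has Hessian $2Q_{k+1}$, and $\alpha_{k+1}$ minimizes it over a convex set that contains $\alpha_\star$. Hence $\phi(\alpha_\star)\ge\phi(\alpha_{k+1})+D_{k+1}$. Also, for every $a$,
$$\|\hat e\|\le\hat\Lambda^{1/2}\|a-\alpha_k\|_{Q_k}+\|\hat\Phi a-g_k\|\le\big((1+\hat\Lambda)\phi(a)\big)^{1/2}.$$
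Combining the two,
$$D_{k+1}\le D_k+\|\hat\Phi\alpha_\star-g_k\|^2-\frac{\|\hat e\|^2}{1+\hat\Lambda}.$$

The samples used in the audit are independent of the decision to audit. Take expectations over these samples. By (H1) and Lemma 8, the middle term has mean at most $3\epsilon$. Since $\mathbb E\hat e=e_k$, the Cauchy–Schwarz inequality gives
$$\mathbb E\frac{\|\hat e\|^2}{1+\hat\Lambda}\ge\frac{\|e_k\|^2}{1+\mathbb E\hat\Lambda}\ge\frac{\|e_k\|^2}{2(1+\Lambda_k)}.$$
Summing over $k$, we obtain
$$\mathbb E\sum_{k<N}\frac{\pi_k\|e_k\|^2}{1+\Lambda_k}\le2(\lambda+3J)\epsilon .$$
The second inequality of Lemma 9 concludes the proof. ∎

**Lemma 11.** *Under (H2), $J\le5\lambda+8r\log\big(1+2\sum_{k<N}\mathbb E|\Phi_k|_0^2\big)$.*

*Proof.* By Lemma 9, the expected number of audits at steps with $\Lambda_k<1$ is at most $3N/M=3\lambda$. Let $J_1$ be the expected number of the other audits.

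Each audit increases $\log\det Q$ by at least $\log(1+\hat\Lambda)$. With probability at least $15/16$, its probe satisfies $|\Xi|_k^2\le1/4$. If moreover $\Lambda_k\ge1$, then $\hat\Lambda\ge1/4$. Since $\frac{15}{16}\log\frac54\ge\frac15$,
$$J_1/5\le\mathbb E\log\det\big(Q_0^{-1/2}Q_NQ_0^{-1/2}\big).$$

At each audit, write $\hat\Phi Q_0^{-1/2}=A_k+B_k$, where $A_k$ is obtained by projecting the rows of $\Phi_kQ_0^{-1/2}$ onto $\mathcal U$. Then $\|A_k\|_F\le|\Phi_k|_0$, and $\|B_k\|_F^2$ has conditional mean at most $1/32$. We use the inequalities
$$(A+B)^\top(A+B)\preceq2A^\top A+2B^\top B,\qquad\log\det(X+Y)\le\log\det X+\operatorname{tr}Y\quad(X\succeq I,\ Y\succeq0).$$
Since $\sum_kA_k^\top A_k$ has rank at most $r$, they give
$$\log\det\big(Q_0^{-1/2}Q_NQ_0^{-1/2}\big)\le r\log\Big(1+2\sum_{k<N}|\Phi_k|_0^2\Big)+2\sum_{\text{audits}}\|B_k\|_F^2 .$$
By Jensen's inequality, $J\le3\lambda+5r\log(1+2\sum_k\mathbb E|\Phi_k|_0^2)+5J/16$. Rearranging gives the claim. ∎

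### B.1 Proof of Theorem 1

Let $z=(N\epsilon)^{-1}\sum_{k<N}\mathbb E\|\nabla f(w_k)\|^2$. By A4 and $M\le2K$,
$$2\sum_{k<N}\mathbb E|\Phi_k|_0^2\le\frac{4Knt}{\sigma^2\tau_1}(G^2+\rho^2\epsilon)(1+z).$$
Since $\lambda\ge r\mathcal L(t)\ge r$, Lemma 11 yields
$$J\le13\lambda+8\lambda\log(1+z). \tag{8}$$

By A2,
$$f(w_{k+1})\le f(w_k)-\frac1{2L}\|\nabla f(w_k)\|^2+\frac1{2L}\|g_k-\nabla f(w_k)\|^2 .$$
By Lemma 8, $\mathbb E[\|g_k-\nabla f(w_k)\|^2\mid\mathcal F_k]\le\epsilon+(1-\pi_k)\|e_k\|^2$. We sum over $k$ and use A1, $N\ge K$, Lemma 10 and (8):
$$z\le15+36J/\lambda\le483+288\log(1+z).$$
As $z$ is finite, $z\le3000$. Then (8) gives $J\le80\lambda$.

By Lemmas 8 and 9, the expected sum of all nominal costs is
$$\lesssim Nt+hPN/M+J(ht+P+t_0).$$
Since $N\le2K+2\lambda$, $t\le P$ and $h\lesssim\log K$, this is bounded by the right-hand side of (3). ∎

### B.2 Proof of Corollary 2

We run Algorithm 1 with accuracy $\epsilon/480000$. This changes $K$, $t_\star$, $t_0$ and $\mathcal L$ by numerical factors only, and below these symbols denote the new values. Let $H=K+n^2\mathcal L\log K/C$. Trial $j=1,2,\dots$ uses
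$$B_j=2^jt_0,\qquad t_j=\min\{t_0,B_j/H\},\qquad\lambda_j=\min\{2^j,\lceil n\mathcal L\rceil\}.$$
It is skipped if $t_j<\ell_1$. It is abandoned before any round that would take its total nominal cost above $c_1B_j$, where $c_1$ is a numerical constant.

If the trial finishes, we estimate $\nabla f(\hat w)$ with the nominal weights and variance at most $\epsilon/(320j^2)$. This costs $\lesssim j^2t_0\lesssim B_j$. We stop and return $\hat w$ if the estimate has norm at most $\sqrt\epsilon/2$.

By Chebyshev's inequality, this estimate errs by more than $\sqrt\epsilon/4$ with probability at most $1/(20j^2)$. These probabilities sum to less than $0.1$, which proves the accuracy claim.

Now let $B_j\ge B_\star:=\max\{Ht_\star,r\mathcal Lt_0\}$. Theorem 1 applies, and the expected nominal cost of the complete run is $\lesssim B_j$. For $c_1$ large enough, the trial is abandoned with probability at most $1/10$. The output of the complete run has $\|\nabla f(\hat w)\|^2>\epsilon/16$ with probability at most $1/10$. So each such trial stops the algorithm with probability at least $3/4$. The costs only double from one trial to the next, hence $\mathbb E\,\mathsf T\lesssim B_\star$. ∎

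### B.3 Proof of Theorem 3

The notation of this subsection and the next is local. For $0\le m\le n$, define the seminorm
$$\|v\|_{(m)}^2=\max_{I\subset[m],\,|I|\le C}\ \sum_{i\in I}\mu_iv_i^2 .$$
Write $\bar v=\frac1n\sum_iv_i$, $R_0=\infty$ and $\tau_{n+1}=\infty$.

**Lemma 12.** *There is $v\in\mathcal V$ with $\bar v=1$ and $\|v\|_{(m)}^2\le2/R_m$.*

*Proof.* Let $\beta$ be the minimum of $\|v\|_{(m)}$ over $\{v\in\mathcal V:\bar v=1\}$. It is attained, and we may assume $\beta>0$. On $\mathcal V$ we have $|\bar v|\le\|v\|_{(m)}/\beta$. By the Hahn–Banach theorem, some valid $\alpha$ satisfies $|\langle\alpha,x\rangle|\le\|x\|_{(m)}/\beta$ for all $x\in\mathbb R^n$. In particular, $\alpha$ is supported on $[m]$.

The choice $x_i=\alpha_i\tau_i$ gives $\sum_i\alpha_i^2\tau_i\le\beta^{-2}$. The choice $x_i=\operatorname{sign}(\alpha_i)\sqrt{\tau_i}$ gives $\sum_i|\alpha_i|\sqrt{\tau_i}\le\sqrt C/\beta$. Hence $R_m\le2\beta^{-2}$. ∎

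Choose one such vector for each $m$, and let $\rho_0$ be the largest absolute value of their entries. Now fix $m$ and its vector $v$. If service times are exponential, take $m=n$.

**The hard function.** We use the following facts from Carmon et al. (2020, Sections 4 and 5). For each $D\ge1$, there is a smooth function $F(y)=\sum_{j=1}^D\psi(y_{j-1},y_j)$ on $\mathbb R^D$, with $y_0=1$, such that:

1. $\psi(a,\cdot)=0$ when $|a|\le1/2$, and $\|\nabla F\|_\infty\le23$.
2. If $|y_D|<1$, then some $j$ satisfies $|y_j|<1$ and $|\partial_jF(y)|>1$.
3. Let $U\in\mathbb R^{d\times D}$ have orthonormal columns $U_j$. Set $b=230\sqrt D$ and $\varrho(x)=x/\sqrt{1+\|x\|^2/b^2}$. Then $\hat F(x)=F(U^\top\varrho(x))+\|x\|^2/10$ is $\ell$-smooth for a numerical constant $\ell$, and $\hat F(0)-\inf\hat F\le12D$.

With $y=U^\top\varrho(x)$, we have
$$\nabla\hat F(x)=\mathsf J\,U\nabla F(y)+\frac x5,\qquad\mathsf J=\frac{I-\varrho\varrho^\top/b^2}{\sqrt{1+\|x\|^2/b^2}} .$$
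As in their proof, $|y_D|<1$ implies $\|\nabla\hat F(x)\|>1/2$. Indeed, if $\|x\|\ge b/2$, the norm is at least $(1-2/\sqrt5)\,b/10$. Otherwise, for the index $j$ of fact 2, we have $|\langle U_j,\nabla\hat F(x)\rangle|\ge\frac2{\sqrt5}\cdot\frac{19}{20}-\frac{\sqrt5}{10}$.

Take $w_0=0$ and $D=\lfloor K/(48\ell)\rfloor$. With $x=Lw/(2\ell\sqrt\epsilon)$, set
$$f(w)=\frac{4\ell\epsilon}{L}\hat F(x),\qquad f_i=v_if .$$
This instance has structure $\mathcal V$ and satisfies A1, A2 and A4. Moreover, $\|\nabla f(w)\|^2>\epsilon$ whenever $|y_D|<1$.

**The oracle.** Let $j(y)$ be the last index with $|y_j|>1/4$, or $0$ if there is none. Let $g^\circ(y)$ be $\nabla F(y)$ with all coordinates of index at least $j(y)$ set to zero. By fact 1, $\nabla F-g^\circ$ has at most two nonzero coordinates, so its squared norm is at most $1058$. Client $i$ returns
$$2\sqrt\epsilon\,v_i\Big[\mathsf J\,U\Big(g^\circ+\frac{\xi}{q_i}(\nabla F-g^\circ)\Big)+\frac x5\Big],\qquad q_i=\min\Big\{1,\frac{4232\,\epsilon v_i^2}{\sigma^2}\Big\},$$
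where $\xi\sim\mathrm{Bernoulli}(q_i)$ is drawn at completion. It returns $0$ if $v_i=0$. This oracle satisfies A3.

**An ideal run.** Draw $U$ uniformly. We compare the real run with an ideal one that keeps a *level*, initially $0$. A task dispatched at level $l$ is answered with two changes: $F$ is truncated to its first $l+1$ terms, and $j(y)$ is computed among the first $l$ coordinates. If this task completes with $\xi=1$, the level becomes the maximum of its current value and $l+1$. The ideal run ends when the algorithm stops, at time $T$, or at level $D$, whichever comes first.

The answer to such a task depends on $U$ only through $U_1,\dots,U_l$ if $\xi=0$, and through $U_1,\dots,U_{l+1}$ if $\xi=1$. So, while the level is at most $l$, the history depends on $U$ only through $U_1,\dots,U_l$. Given these columns, each $U_j$ with $j>l$ is uniform on the unit sphere of a space of dimension at least $d-D$.

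Consider a point queried or returned at level $l$. By Chebyshev's inequality, it has $\max_{j>l}|y_j|>1/4$ with conditional probability at most $16Db^2/(d-D)$. The expected number of such points is at most $1+C+T\sum_i\mu_i$. It suffices to consider $T$ below the claimed bound. For $d$ large enough, with probability at least $3/4$ no point has this property.

On that event, the two runs coincide until the ideal one ends. The algorithm can then succeed only if the level reaches $D$.

**The speed of the level.** The expected number of completions of client $i$ is at most $\mu_i$ times its expected busy time. At most $C$ clients are busy at once. By Lemma 12, the expected number of level increments due to clients in $[m]$ is therefore at most
$$T\max_{I\subset[m],\,|I|\le C}\sum_{i\in I}\mu_iq_i\le\frac{8464\,\epsilon T}{\sigma^2R_m}.$$
A task raises the level only if it was dispatched at the current level. With deterministic times, the remaining clients thus cause at most $T/\tau_{m+1}$ increments.

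If these two bounds sum to at most $D/4$, Markov's inequality shows that the algorithm succeeds with probability at most $1/2$ on average over $U$. It then fails on some instance. Consequently,
$$T\gtrsim K\min\{\tau_{m+1},\,\sigma^2R_m/\epsilon\}.$$
Taking $m=n$ gives the first claim. For the second, let $t^\circ=\min_{m\in[n]}\{\tau_m+\sigma^2R_m/\epsilon\}$, and let $m$ be the number of clients with $\tau_i\le t^\circ/2$. Both terms of the minimum are then at least $t^\circ/2$. ∎

### B.4 Proof of Theorem 4

Let $k=r-1$. We construct functions $f_\theta$ that are affine in $\theta\in\{-1,1\}^k$. An almost stationary point will reveal all of $\theta$, whereas one gradient will reveal only $O(\log k)$ bits.

Let $S(y)$ equal $1$ for $y\le0$, $1-2y^2$ on $[0,\frac12]$, $2(1-y)^2$ on $[\frac12,1]$, and $0$ for $y\ge1$. Note that $|S'|\le2$. Define
$$b(u)=\int_0^u\min(1,v_+)\,\mathrm dv,\qquad H(y)=S\Big(\frac{y+7}{10}\Big),\qquad V(y)=S(|y|-2).$$
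For $(x,s)\in\mathbb R^k\times\mathbb R$, put
$$y_j=\theta_jx_j,\qquad u_j=s-b(s-3k-1)-3(j-1),\qquad\Gamma=S\Big(\sum_j\big(1-S(u_j-2)\big)S(|x_j|-1)\Big).$$
With $B=2002$ and $E=28Bk^2$, let
$$f_\theta(x,s)=-s+2b(s-3k)+\sum_{j=1}^k\Big[(|x_j|-4)_+^2+400\,b(u_j)S(u_j-2)H(y_j)+b(u_j-1)\big(B\,\Gamma S(y_j)+E\,V(x_j)\big)\Big].$$

The variable $s$ acts as a pointer. At most one index has $u_j\in(0,3)$, and the term in $H$ pushes this coordinate toward the correct sign. The last terms push the pointer back if an earlier coordinate is wrong or undecided.

The $u_j$ are bounded above by $3k+2$, so $\nabla f_\theta$ is Lipschitz with a constant polynomial in $k$. Also $f_\theta(0)=0$ and $f_\theta\ge-3k-1$.

**Lemma 13.** *If $y_j\le0$ for some $j$, then $\|\nabla f_\theta(x,s)\|\gtrsim k^{-3}$.*

*Proof.* *Case 1: $s\ge3k$.* All $u_j$ are at least $3$, so the terms in $H$ vanish and $\partial_s\Gamma=0$. If $s\ge3k+1$, then $\partial_sf_\theta\ge1$. Otherwise,
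$$\partial_sf_\theta\ge-1+\sum_j\big(B\Gamma S(y_j)+EV(x_j)\big).$$
If some $|x_j|\le2$, the sum is at least $E$. If not, then $\Gamma=1$ and the sum is at least $B$.

*Case 2: $s<3k$, and some $j$ has $u_j\ge2$ and $|x_j|\le5/2$.* The term in $V(x_j)$ contributes at least $E/2$ to $\partial_sf_\theta$. The terms in $H$ contribute at least $-2000$. Since $|\partial_s\Gamma|\le4$ and $\sum_jb(u_j-1)\le3k^2$, the terms in $\Gamma$ contribute at least $-12Bk^2$. Hence $\partial_sf_\theta\ge1$.

*Case 3: $s<3k$, and $|x_j|>5/2$ whenever $u_j\ge2$.* Here $\Gamma=1$ and $\nabla\Gamma=0$. Let
$$W(u,y)=400\,b(u)S(u-2)H(y)+b(u-1)\big(BS(y)+EV(y)\big),\qquad P_j=\partial_uW(u_j,y_j).$$
Then $\partial_sf_\theta=-1+\sum_jP_j$, and $P_j=0$ if $u_j\le0$. Write $(u,y)=(u_j,y_j)$. There are three other possibilities.

(i) $u\ge1$ and $y\le5/2$. If $u\le2$, then $P_j\ge400H(5/2)=2$. If $u>2$, then $y<-5/2$ and $P_j\ge B-2000=2$.

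(ii) $u\ge1$ and $y>5/2$. Here $S(y)=0$ and $H=V/100$. So $W=g(u)V(y)$, where $g(u)=4b(u)S(u-2)+Eb(u-1)$ satisfies $g\ge2$ and $0\le g'\le E+4$. Thus $P_j\ge0$, with equality if $y\ge3$. For $y<3$ we have $|V'|\ge4V$, so $|\partial_{x_j}f_\theta|\ge8P_j/(E+4)$.

(iii) $0<u<1$. Here $P_j=400uH(y)\ge0$, with equality if $y\ge3$. For $y<3$, both $H(y)$ and $(|y|-4)_+^2$ are non-increasing. If $y\le-5$, then $|\partial_{x_j}f_\theta|\ge2$. On $(-5,3)$ we have $|H'|\ge0.08H$, so $|\partial_{x_j}f_\theta|\ge16u^2H(y)\ge10^{-4}P_j^2$.

In all cases $P_j\ge0$. Suppose that $|\partial_sf_\theta|<1/2$. Then $\sum_jP_j\in(\frac12,\frac32)$, so no index is of type (i), and some $P_j$ is at least $1/(2k)$. By (ii) or (iii), $|\partial_{x_j}f_\theta|\gtrsim k^{-3}$. ∎

**Lemma 14.** *For fixed $(x,s)$, the map $\theta\mapsto\nabla f_\theta(x,s)$ takes at most $Y=2(k+1)^3$ values.*

*Proof.* The index with $u_j\in(0,3)$, if there is one, accounts for a factor $2$. The signs of the indices with $u_j\le0$ do not affect the gradient. The set $I=\{j:u_j\ge3\}$ affects it only through
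$$B\,\Gamma\sum_{j\in I}b(u_j-1)S(\theta_jx_j).$$
If $|x_j|\le1$ for some $j\in I$, then $\Gamma=0$ and $\nabla\Gamma=0$, so this expression has zero gradient. Otherwise each $\varepsilon_j=S(\theta_jx_j)$, $j\in I$, is locally constant and belongs to $\{0,1\}$. Locally, $b(u_j-1)=u_1-3j+3/2$. The gradient is then determined by the two integers $\sum_{j\in I}\varepsilon_j\le k$ and $\sum_{j\in I}j\varepsilon_j\le k^2$. ∎

Each summand of $f_\theta$ depends on a single sign. We can therefore write $f_\theta=F_0+\sum_j\theta_jF_j$, where the $F_j$ do not depend on $\theta$. All their smoothness constants are polynomial in $k$, and so is $\sup\|\nabla F_j\|$ for $j\ge1$. With $n=2k+1$, define
$$f_{2j-1}=F_0+F_j,\qquad f_{2j}=F_0-F_j,\qquad f_n=F_0+n\sum_j\theta_jF_j .$$
Their average is $f_\theta$, and they have a structure of dimension at most $k+1$. The weights $\alpha_{2j-1}=\frac1{2k}+\frac{\theta_j}2$ and $\alpha_{2j}=\frac1{2k}-\frac{\theta_j}2$ are valid. Take $w_0=0$ and $\epsilon=ck^{-6}$, with $c$ a small numerical constant. By Lemma 13, an output can be correct for at most one $\theta$.

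Draw $\theta$ uniformly, and condition on the service times and on the randomness of the algorithm. Only the answers of client $n$ depend on $\theta$. By Lemma 14, each takes at most $Y$ values given the past. The runs that stop after receiving at most $q$ of these answers thus produce at most $Y^q$ outputs.

For $q=\lfloor(k-1)/\log_2Y\rfloor$, such runs succeed with total probability at most $Y^q2^{-k}\le1/2$. So with probability at least $1/4$, client $n$ completes $q+1$ tasks by time $T$. Its expected number of completions is at most $T/\tau_n$. Hence $T\ge(q+1)\tau_n/4\gtrsim\tau_nr/\log r$. ∎

## C Proofs of Section 4

### C.1 Proof of Proposition 6

The stationary utilizations $x_i=\Theta(\mathbf p)p_i\tau_i$ satisfy $x_i\le1$ and $\sum_ix_i\le C$. By the Cauchy–Schwarz inequality,
$$v(\alpha,\mathbf p)=\sum_{i:\alpha_i\ne0}\frac{\alpha_i^2\tau_i}{x_i}\ge\max\Big\{\sum_i\alpha_i^2\tau_i,\ \frac1C\Big(\sum_i|\alpha_i|\sqrt{\tau_i}\Big)^2\Big\}\ge\frac{R(\alpha)}2 .$$

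Now take $p_i=\mu_i\gamma_i/\Omega$, where $\Omega=\sum_j\mu_j\gamma_j$. Let $X_i$ be the queue length at client $i$, and let $\mathbb E^{C-1}$ denote the stationary mean with $C-1$ tasks. The arrival theorem and Little's law (Reiser and Lavenberg, 1980) give
$$\frac{C}{\Theta(\mathbf p)}=\sum_ip_i\tau_i\big(1+\mathbb E^{C-1}[X_i]\big)\le\frac{2C-1}{\Omega},$$
where we used the first two inequalities of (6). Thus $x_i\ge\gamma_i/2$, and the third inequality of (6) gives $v(\alpha,\mathbf p)\le2R(\alpha)$. ∎

### C.2 Proof of Proposition 7

Let $q_i\in\mathbb R^r$ be the rows of a matrix whose columns form an orthonormal basis of $\mathcal V$. Then $\sum_iq_iq_i^\top=I$ and $\|q_i\|^2\le\kappa/n$. Their mean $\bar q$ satisfies $\|\bar q\|^2\le1/n$.

We use the matrix Chernoff bound for sampling without replacement (Tropp, 2011, Theorem 2.2). It concerns a sum of positive semidefinite $r\times r$ matrices of norm at most $b$, sampled uniformly without replacement from a finite family. If the sum has mean $aI$, its smallest eigenvalue is at most $a/2$ with probability at most $re^{-a/(8b)}$. Here this gives
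$$\mathbb P\Big(\sum_{i\le m}q_iq_i^\top\not\succeq\frac m{2n}I\Big)\le re^{-m/(8\kappa)} .$$
The sum of these probabilities over $m\ge m_0$ is at most $9r\kappa e^{-m_0/(8\kappa)}\le\delta$. We work on the event that none of these failures occurs.

Fix $m\in[m_0,C]$. The sequence $(\tilde\mu_i\mathbf 1_{i\le m})_i$ is a nonnegative combination of the indicators of the sets $[m']$ with $m_0\le m'\le m$. Therefore
$$\Sigma:=\sum_{i\le m}\mu_iq_iq_i^\top\succeq\frac1{2n}\Big(\sum_{i\le m}\tilde\mu_i\Big)I .$$
The weights $\alpha_i=\mu_iq_i^\top\Sigma^{-1}\bar q$, $i\le m$, satisfy $\sum_i\alpha_iq_i=\bar q$, so they are valid. Moreover,
$$\sum_i\alpha_i^2\tau_i=\bar q^\top\Sigma^{-1}\bar q\le\frac2{\sum_{i\le m}\tilde\mu_i}.$$
Since $m\le C$, we have $R(\alpha)\le2\sum_i\alpha_i^2\tau_i$ and $\ell_m\le(\chi+1)\tau_m$. Substituting into (1) concludes the proof. ∎
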